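# Exponentially Long Transients in One-to-Base-Station Coverage Control with Three Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asynchronous coverage scheme of Peters, Wang, Surana and Bullo revises one region at a time and comes with a finite-time convergence guarantee. We show that this guarantee cannot be made polynomial, even for three identical agents and even if a rough approximation of Pareto optimality suffices. For all $n$ and $R$, we construct a square-grid environment with obstacles, of size polynomial in $n$ and $R$, in which the coverage cost exceeds $R$ times its limiting value for $2^n$ exchanges. The likelihood is static, with $O(n+\log R)$-bit weights, and the initial partition is Voronoi. The agents communicate in round-robin order at equal intervals, which are long compared with travel and hold times, and the scheme's inter-communication bound is five intervals. On general weighted graphs with $N$ vertices, the worst-case number of changes for three identical agents is $2^{\Theta(N)}$. Two identical agents make at most $2N^3$ changes, provided that the hold time is shorter than the gaps between exchanges.

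## I. Introduction

### A. Convergence of Single-Region Updates

In decomposition-based surveillance, a workspace is divided among mobile agents, and each agent patrols its own region. If the agents can only reach a base station, and only one at a time, then the regions must also be revised one at a time. Peters, Wang, Surana and Bullo [1] give such a scheme. The communicating agent may move the *generator* of its region and annex vertices that it reaches sooner than their owners do. Timers protect each handover. The convergence theorem of [1] asserts that, for a static event likelihood, a Pareto optimal configuration is reached in finite time. No rate is given.

One might expect a polynomial rate for small teams. On a graph with vertex set $Q$, Lloyd's method with $m$ agents makes at most $|Q|^m$ improving steps, because the generators determine its cost. Single-region updates lack this property, since the regions depend on history. We show that the regions can store a binary counter, and that the cost can remain far from its final value until the counter runs out.

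### B. Related Literature

Finite-time convergence has been studied for one-to-base-station partitioning [2], anytime variants of the present scheme [3], gossip partitioning [4], and federated multitask coverage [5]. In [5], every relocation lowers a function of the generators alone, so there are at most $|Q|^m$ relocations. Polynomial bounds are available for local search methods that discard small improvements [6], [7]. We know of no earlier superpolynomial lower bound for graph coverage with a fixed number of agents.

The closest lower bounds use growing populations. Vattani [8] proves that planar $k$-means can take exponentially many iterations when $k$ grows with the input. Awerbuch et al. [9] construct congestion games with many players in which best responses remain inefficient for exponentially long. Our example has three agents, and after the first two exchanges only one generator moves while the counter runs.

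Several ingredients are borrowed. Counters are a standard device in lower bounds for local search. Our memory is overwritten in prefixes, as in the Preisach model of hysteresis [10]. We also use the known realizability of Monge matrices by planar distances (see [11]) and orthogonal graph drawings [12].

### C. Contributions

All three theorems concern agents of equal speed and a static likelihood. Theorem 1 gives the three-agent example, under a specific sparse round-robin schedule. It rules out a polynomial bound, even on the time needed to come within a constant factor of Pareto optimality.

The other two theorems assume that the hold time is shorter than the gaps between exchanges. Theorem 2 gives a cubic bound for two agents, so in this regime three is the smallest possible team for such an example. Theorem 3 shows that the base station can avoid the delay by choosing whose update to accept.

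Proofs are collected in the Appendix.

## II. Objective and Solution Approach

We want a run in which a large improvement is always available but is never made.

Agent 3 owns the central part of the environment, including two vertices of high likelihood. Its generator hops between two distant groups of vertices, one near agent 1 and one near agent 2. Whichever agent is far from this generator could annex a high-likelihood vertex and sharply reduce the cost. The timers, however, always give the first opportunity to the nearby agent.

Each hop must strictly lower the cost. To arrange this, each of agent 3's two boundaries stores a counter in the ownership of certain vertices, called *gates*. A gate that is equidistant from two generators keeps its owner, which provides memory. A gate owned by agent 3 is a shortcut inside its region, which lets the memory affect the cost. A hop decrements the nearby counter. This makes the opposite group slightly cheaper and causes the next hop.

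## III. Problem Setup

### A. Environment and Cost

Let $G=(Q,\mathcal E)$ be a connected graph with positive edge lengths $w(\cdot)$ and total length $\ell$. Write $d_S$ for distance in the subgraph induced by $S$. A *grid environment* is a connected induced subgraph of the square lattice with equal edge lengths. The likelihood $\Phi$ is a fixed probability mass function on $Q$. All $m$ agents have unit speed.

The base station stores a covering $P=\{P_i\}$ of $Q$, a partition $V=\{V_i\}$ with $V_i\subseteq P_i$, and generators $c_i\in V_i$. The partition $V$ is called $P^{\mathcal{ID}}$ in [1]. Agent $i$ *owns* $V_i$. Define

$$\mathcal H(c,P)=\sum_{v\in Q}\Phi(v)\min_{i:\,v\in P_i}d_{P_i}(c_i,v).$$

For $v\in V_i$, put $D(v)=d_{V_i}(c_i,v)$. Also put

$$D^*(v)=\min_j d_Q(c_j,v),\qquad \mathcal H^*(c)=\sum_v\Phi(v)D^*(v).$$

The partition is *Voronoi* if $D=D^*$. Thus $\mathcal H^*(c)$ is the least cost of any covering with generators $c$.

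**Definition 1 (Approximate Pareto Optimality).** A configuration $(c,V)$ is *$\alpha$-Pareto optimal* if $\mathcal H(c,V)\le\alpha\mathcal H^*(c)$ and $\mathcal H(c,V)\le\alpha\mathcal H(\bar c,V)$ for every $\bar c\in\prod_iV_i$. Pareto optimality is the case $\alpha=1$.

### B. Communication and Updates

Successive exchanges with the base station are at least $\underline\Delta$ apart. Those of any one agent are at most $\overline\Delta$ apart. The hold time $\Delta_H>0$ is a parameter. Agent $i$ has a last exchange time $\omega_i$ and a countdown timer, and is *locked* while that timer is positive. Initially, $P=V$ is a connected partition, and all timers and all $\omega_i$ are zero.

When agent $i$ communicates at time $t$, Algorithms 1 and 2 of [1] act on these variables as follows.

- **U1.** If $i$ is locked and $P_i=V_i$, set $\omega_i=t$ and stop. The exchange is *skipped*.
- **U2.** For $k\in V_i$, call a connected set $S\supseteq V_i$ *admissible* if, whenever $v\in S\cap P_j$ and $j\ne i$, agent $j$ is unlocked and $d_S(k,v)<d_{P_j}(c_j,v)$. Let $A_i(k)$ be the largest admissible set. The *candidates* are $(c_i,V_i)$ and all pairs $(k,A_i(k))$. Replace $(c_i,P_i)$ by a candidate of least cost, preferring $(c_i,V_i)$ in a tie. Agent $i$ becomes the owner of all of $P_i$.
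- **U3.** Let $\beta_j=\max_{v\in P_j}d_{P_j}(v,V_j)$, evaluated before U2 for $j=i$, and after U2 for each agent $j$ that has just lost vertices. Lock each such loser until $\omega_j+\overline\Delta$. Reset the timer of $i$ to expire $\Delta_H$ after the latest of $t+\beta_i$ and the losers' times $\omega_j+\overline\Delta+\beta_j$. Set $\omega_i=t$.

A *change* is an exchange that alters $(c,V)$. An exchange is *free* if no agent is locked when it begins. The agents' physical trajectories do not enter U1–U3.

### C. Basic Properties

The first proposition is the equal-speed case of properties stated in [1]. We reprove it because of Remark 1.

**Proposition 1 (Set Properties).** At all times, and for the outcome of every candidate, $V$ is a connected partition with $c_j\in V_j$ for all $j$, and $\mathcal H(c,P)=\sum_v\Phi(v)D(v)$. A candidate $(k,S)$ leaves $D$ unchanged outside $S$. Every change strictly lowers the cost.

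**Remark 1 (Unequal Speeds).** Connectivity can fail if speeds differ. Take a star with center $v$ and leaves $c_1,c_2,y$ at distances $1,3,2$. Let the speeds be $1$ and $2$, let $\Phi$ be uniform, and let $V_1=\{c_1\}$. The rule of [1] compares travel times. Agent 1 annexes $v$, since $1<3/2$, but not $y$, since $3>5/2$. This disconnects $V_2$.

For a configuration $(c,V)$, let $\Gamma_i\ge0$ be the decrease in cost that the candidate $(c_i,A_i(c_i))$ would achieve if $P=V$ and no agent were locked.

**Proposition 2 (Available Improvement).** $\sum_i\Gamma_i\ge\mathcal H(c,V)-\mathcal H^*(c)$.

**Proposition 3 (Timer Expiry).** Suppose $\Delta_H<\underline\Delta$. An exchange is free if at least $\overline\Delta+\ell+\Delta_H$ has elapsed since the last change, or if no change has yet occurred.

## IV. Convergence Bounds

### A. Three Agents

**Assumption 1 (Sparse Round Robin).** Three agents communicate in the order $1,2,3,1,2,3,\dots$ at times $\tau,2\tau,3\tau,\dots$, where $\tau>\ell+\Delta_H$, $\underline\Delta=\tau$, and $\overline\Delta=5\tau$.

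**Theorem 1 (Slow Convergence).** For all integers $n,R\ge1$, there are a grid environment with $|Q|$ polynomial in $n$ and $R$, a likelihood proportional to positive integers of $O(n+\log R)$ bits, and a Voronoi initial configuration such that, under Assumption 1:

1. at least $2^n$ changes occur, and
2. after each of the exchanges $2,\dots,2^n$,
$$\mathcal H(c,P)>R\,\mathcal H^*(c)\qquad\text{and}\qquad\mathcal H(c,P)>R\,\mathcal H_\infty,$$
where $\mathcal H_\infty$ is the limiting cost of the same run.

The same conclusions hold on a weighted graph with $O(n)$ vertices, which need not be planar.

In particular, none of the configurations in statement 2 is $R$-Pareto optimal.

No configuration recurs after a change, so three agents make at most $3^{|Q|}|Q|^3$ changes. The worst case over weighted graphs with at most $N$ vertices is therefore $2^{\Theta(N)}$. Over grid environments it is at least $2^{N^{\Omega(1)}}$.

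**Remark 2 (Weights).** Large weights are necessary on grids. If $\Phi$ is proportional to integers with sum $W$, then, after scaling, the cost is an integer between $0$ and $W|Q|$. At most $W|Q|$ changes can occur.

### B. Two Agents

**Theorem 2 (Two Agents).** Suppose $m=2$ and $\Delta_H<\underline\Delta$. For every graph, likelihood, initial configuration and schedule, at most $2|Q|^3$ changes occur.

### C. Selective Updates

Consider the following modification. Initially, and after each change, the base station designates an agent whose update would lower the cost most at a free exchange. It runs U2 normally at the free exchanges of that agent. At all other exchanges it allows only the candidate $(c_i,V_i)$. The usual geometric-improvement argument of local search (cf. [7]) gives the next result.

**Theorem 3 (Selective Updates).** Suppose $\Delta_H<\underline\Delta$, every product $\Phi(v)w(e)$ is an integer multiple of some $\delta>0$, and the initial cost is at most $2^M\delta$ with $M\ge1$. Under every schedule, the modified scheme reaches a Pareto optimal configuration after $O(mM|Q|^m)$ changes. For $0<\varepsilon\le1$, only $O(mM/\varepsilon)$ of the configurations visited fail to be $(1+\varepsilon)$-Pareto optimal.

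By Proposition 3, consecutive changes in Theorems 2 and 3 are at most $2\overline\Delta+\ell+\Delta_H$ apart.

## V. The Counting Environment

**Convention 1.** We write $x^+=\max\{x,0\}$. The bracket $[E]$ is $1$ if $E$ holds and $0$ otherwise. Likelihoods are left unnormalized, which affects no comparison or ratio.

### A. The Counter

For a word $z\in\{+,-\}^{n+1}$, define

$$\operatorname{val}(z)=\sum_{j=1}^n2^{j-1}[z_j=z_{j+1}].$$

Suppose $\operatorname{val}(z)>0$. Let $b$ be the least index with $z_b=z_{b+1}$, and let $\sigma=-z_b$. The *successor* $z'$ is obtained by overwriting $z_1,\dots,z_b$ with $\sigma$. The *label* of this step is the signed integer $\sigma b$. For $n=3$, the steps from the all-plus word are

`++++`, `-+++`, `--++`, `+-++`, `---+`, `+--+`, `++-+`, `-+-+`.

Each label $\sigma b$ has two patterns, which prescribe the first $b+1$ letters of a word:

- the *before-pattern* requires $z_{b+1}=z_b=-\sigma$, and $z_j=-z_{j+1}$ for $j<b$;
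- the *after-pattern* requires $z_1=\dots=z_b=\sigma$ and $z_{b+1}=-\sigma$.

### B. Gates and Posts

The environment has two *sides*, numbered 1 and 2. Each side has $4n+2$ *gates*, in the order

$$(-,1),\dots,(-,2n+1),\ (+,2n+1),\dots,(+,1).$$

Each gate $g$ has a *target* vertex $\hat g$. Inserting each target directly after its gate gives an ordered list of $8n+4$ *sinks*.

A gate is *open* if agent 3 owns it, and *closed* otherwise. A side *stores* $z$ if

- $(\sigma,2j-1)$ is closed exactly when $z_j=\sigma$, and
- $(\sigma,2j)$ is closed exactly when $z_j=z_{j+1}=\sigma$.

Each side also has $2n$ *working posts*, one for each label. Posts of side 2 carry before-patterns, and posts of side 1 carry after-patterns. Let $\mu(p,z)$ count the letters of $z$ that violate the pattern of $p$. There is one further post $p_0$.

The $4n+1$ posts are arranged in a line: first side 1 by increasing label, then $p_0$, then side 2 by decreasing label. Let $r_i(p)\in\{1,\dots,4n+1\}$ be the position of $p$, counted from the end belonging to side $i$.

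For each side $i$, define an integer matrix $e_i$. Its rows are the posts, ordered by $r_i$, and its columns are the sinks of side $i$.

- If $p$ belongs to side $i$ and has label $\sigma b$, set
$$e_i(p,(\sigma,x))=(2b-x)^+,\qquad e_i(p,(-\sigma,x))=-(2b+1-x)^+,$$
and $e_i(p,\hat g)=e_i(p,g)$.
- Set $e_i(p_0,(\sigma,x))=\sigma(2n+2-x)$ and $e_i(p_0,\hat g)=e_i(p_0,g)$.
- If $p$ belongs to the other side, its row starts at $0$. It rises by $2n+1+s(p,g)$ from $g$ to $\hat g$, and by $2$ from a target to the next gate. Here
$$s(p,(\sigma,2j))=1,\qquad s(p,(\sigma,2j-1))=r_i(p)+[\,p\text{ requires }z_j=-\sigma\,].$$

**Proposition 4 (Counter Properties).** Suppose $\operatorname{val}(z)>0$, and let $a$ be the label of the step from $z$ to $z'$.

1. $\operatorname{val}(z')=\operatorname{val}(z)-1$. The label $a$ is the only one whose before-pattern matches $z$, and the only one whose after-pattern matches $z'$.
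2. Suppose side $i$ stores $z$, and let $p$ be its post with label $a$. Opening the gates with $e_i(p,g)<0$ and then closing those with $e_i(p,g)>0$ makes the side store $z'$. Each of these two operations alters at least one gate.
3. The difference between two consecutive columns of $e_i$ is nondecreasing from row to row.

### C. The Graph

Put

$$\rho=4\max_{i,p,q}|e_i(p,q)|=O(n^2),\quad \theta=(2n+1)\rho,\quad \Lambda=4R\theta,\quad L=2\Lambda+(12n+4)\rho.$$

A *network* for side $i$ joins the posts to the sinks of that side through new interior nodes. It must satisfy two conditions.

- **N1.** Each sink has exactly one network edge. Every network edge at a post or sink leads to an interior node and has length at least $\Lambda$.
- **N2.** The shortest path from post $p$ to sink $q$ through interior nodes only has length $L+e_i(p,q)$.

We use two kinds of network.

The *compact network* has one node $q'$ for each sink $q$. This node is joined to $q$ by an edge of length $\Lambda$, and to each post $p$ by an edge of length $L-\Lambda+e_i(p,q)$.

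The *mesh network* is a rectangular array of nodes $(r,q)$, indexed by the rows and columns of $e_i$. Vertical edges have length $\rho$. The edge from $(r,q)$ to $(r,q+1)$ has length $\rho+e_i(r,q+1)-e_i(r,q)$. Post $r$ is joined to $(r,1)$ by an edge of length $\Lambda+r\rho+e_i(r,1)$. Sink $q$ is joined to $(4n+1,q)$ by an edge of length $\Lambda+(8n+4-q)\rho$.

The *skeleton* consists of the following parts.

1. A *ring* of length $2\Lambda$ has antipodal *poles* $u_1,u_2$. All posts lie on one half of it. A working post $p$ of side $i$ is at distance $r_i(p)\rho$ from $u_i$, and $p_0$ is at distance $\theta$ from $u_1$.
2. Each side has a network, and a *bridge* $g\hat g$ of length $2n+1$ for every gate.
3. Side $i$ has a *root* $o_i$ and a *spine* $y_1,\dots,y_{4n+2}$, which is a path with unit edges. The edge $o_iy_1$ has length $\Lambda/2$. A *leaf edge* of length $L-\Lambda/2-(k-1)\ge\Lambda$ joins $y_k$ to the $k$th gate. Along this tree, every gate is at distance $L$ from $o_i$.
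4. A *link* $o_iu_i$ has length $\theta$.
5. A pendant *tail* of length $1$ is attached at $o_1$. A tail of length $\Lambda/2$ is attached at the node $y_1$ of side 2.

**Proposition 5 (Realization).** Both networks satisfy N1 and N2. With mesh networks, there is an even integer $\lambda$, polynomial in $n$ and $R$, such that subdividing the skeleton into edges of length $1/\lambda$ gives a grid environment.

For the grid example, let $G$ be this subdivision, and put $\eta=1/\lambda$. For the example with $O(n)$ vertices, use compact networks and put $\eta=1/2$. In that case, subdivide only to create the two ring points at distance $\eta$ from the antipode of each working post. In both cases all edge lengths are multiples of $\eta$. Subdivided edges keep their names.

The *core* $C$ consists of the ring, the interior network nodes, the targets, and the edges among these. The *base* $B_i$ consists of the root, spine and tail of side $i$, with the edge $o_iy_1$. Both sets include the subdivision vertices of their edges.

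**Definition 2 (Regular Partition).** A connected partition is *regular* if $C\subseteq V_3$, $B_1\subseteq V_1$, and $B_2\subseteq V_2$.

The component of $G-C$ containing $B_i$ is a tree, and it does not contain the other base. Hence, in a regular partition, $V_1$ and $V_2$ are subtrees adjacent only to $V_3$. Moreover, the bridge and the network edge of an open gate lie entirely in $V_3$.

Write $g'$ for the interior end of the network edge at gate $g$.

**Proposition 6 (Distances).** Let $p$ be a post and $g$ a gate of side $i$. Their distance in $G-B_1-B_2$ is $L+e_i(p,g)$. If $V$ is regular and $c_3=p$, then $D(g')=L+e_i(p,g)-w(gg')$, and $D(g)=L+e_i(p,g)$ when $g$ is open. Furthermore,

$$D(\hat g)=\begin{cases}L+e_i(p,g),&p\text{ is }p_0\text{ or belongs to side }i,\\ L+e_i(p,g)+2n+1+s(p,g)[g\text{ closed}],&\text{otherwise.}\end{cases}$$

The same statements hold in the skeleton.

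**Proposition 7 (Writing).** Suppose $V$ is regular.

1. Let $c_1=o_1$ and $c_2=o_2$. For any post $p$, the candidate $(p,A_3(p))$ gives a regular partition. On each side $i$ whose agent is unlocked, it opens exactly the closed gates with $e_i(p,g)<0$.
2. Let agent 3 be unlocked, with $c_3=p$. Suppose that $p$ is a working post of side $i$, or that $p=p_0$ and $i=1$. Then the candidate $(o_i,A_i(o_i))$ gives a regular partition. It closes exactly the open gates of side $i$ with $e_i(p,g)>0$.

### D. The Likelihood

Put $K=|Q|\ell+1$. Weights are added in four steps.

**W1.** Put weight $1$ on every vertex.

**W2.** On both sides, add $K$ to the target of each gate $(\sigma,2j-1)$, and $2^jK$ to the target of each gate $(\sigma,2j)$.

Suppose $V$ is regular, $c_3$ is a working post $p$, and the side opposite to $p$ stores $z$. On that side, exactly one of the gates $(\pm,2j-1)$ is closed for each $j$. By Proposition 6, the weights W2 therefore contribute

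$$X(p)+K\mu(p,z)+2K\operatorname{val}(z)\tag{1}$$

to the cost, where the integer $X(p)\ge0$ depends only on $p$.

**W3.** For each working post $p$, put

$$\gamma_p=\frac{X(p)+K\left(2^{n+3}-[p\text{ belongs to side }1]\right)}{2\eta}.$$

Add $2\gamma_p$ to $p$, and $\gamma_p$ to each of the two ring points at distance $\eta$ from its antipode.

**W4.** Add $U=2W\ell/\eta$ to each pole, where $W$ is the total weight placed so far. Next, recompute $W$ and add $2W\ell/\eta$ to $o_2$. Finally, recompute $W$ and add $2W\ell/\eta$ to $o_1$.

All resulting weights are positive integers with $O(n+\log R)$ bits. Put $H_0=U\Lambda+2\Lambda\sum_p\gamma_p$, and define

$$\operatorname{score}(p,z)=2\operatorname{val}(z)+\mu(p,z)+[p\text{ belongs to side }1].$$

**Proposition 8 (Reading).** Consider a connected partition with $C\subseteq V_3$, $c_1=o_1$, and $c_2=o_2$.

1. If $c_3$ is not a working post, the cost is at least $H_0$.
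2. If $V$ is regular, $c_3=p$ is a working post, and the side opposite to $p$ stores $z$, then the cost is
$$H_0-2^{n+3}K+K\operatorname{score}(p,z)+\xi,\qquad 0\le\xi<K.$$
This is less than $H_0$.

### E. Initialization

Place $c_1$ and $c_2$ at the tips of their tails, and put $c_3=p_0$. Close all gates $(+,x)$ and open all gates $(-,x)$, with one exception: leave $(+,2n+1)$ open on side 1.

**Proposition 9 (Initial Partition).** These generators admit a regular Voronoi partition with these gate states.

## VI. Conclusion

The finite-time guarantee of [1] cannot be replaced by a polynomial bound, even for three identical agents on a grid that start from a Voronoi partition. For $2^n$ exchanges, on an input of polynomial size, the cost can exceed its final value by any fixed factor. With equal speeds and a short hold time, two agents cannot produce such a delay, and selective updates remove it for every fixed team size.

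The example uses obstacles, exact ties between grid distances, and a sparse periodic schedule. It does not settle the rate on obstacle-free grids, under random schedules, or when exchanges are frequent compared with travel times.

## Appendix: Proofs

**Proof of Proposition 1.** We use induction on exchanges. Suppose $i$ takes vertices from $j$. By U3, no other agent finds either of them unlocked before $j$ next communicates. Until then, the exchanges of $i$ are skipped. At its next exchange, $j$ drops the lost vertices from $P_j$, because $i$ is still locked.

It follows that whenever an agent $i$ executes U2, the set $V_i$ meets no other $P_j$, and every other unlocked agent has $P_j=V_j$. Thus $V_i$ is admissible. Admissible sets are closed under union, so $A=A_i(k)$ exists. It contains no generator $c_j$ with $j\ne i$, since $D(c_j)=0$.

Let $v\in A\cap V_j$ with $j\ne i$, and let $y$ follow $v$ on a shortest path from $c_j$ within $V_j$. Then

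$$d_{A\cup\{y\}}(k,y)\le d_A(k,v)+w(vy)<D(v)+w(vy)=D(y).$$

By maximality, $y\in A$. Hence every vertex retained by $j$ retains its shortest paths to $c_j$. This proves connectivity and shows that $D$ is unchanged outside $A$.

Each transferred vertex is strictly nearer to its new generator, and both generators stay fixed while the overlap lasts. The overlap therefore does not affect $\mathcal H$. Strict decrease follows from the tie rule in U2. ∎

**Proof of Proposition 2.** Suppose $D(v)>D^*(v)$. Take a shortest path in $G$ from the set of generators to $v$. Let $u$ be its last vertex with $D(u)=D^*(u)$, and let $i$ own $u$. Add the rest of the path to $V_i$, obtaining $S$. Every vertex $y$ after $u$ satisfies $d_S(c_i,y)\le D^*(y)<D(y)$, so $S$ is admissible.

Thus the candidate $(c_i,A_i(c_i))$ lowers $D(v)$ to $D^*(v)$. Such a candidate increases no distance. Summing over $v$ gives the claim. ∎

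**Proof of Proposition 3.** We have $\beta_j\le\ell$. A timer set by a transfer at time $t$, or by a loser's next exchange if that exchange annexes nothing, expires by $t+\overline\Delta+\ell+\Delta_H$. Every other timer is set to $\Delta_H$ and expires before the next exchange. ∎

**Proof of Proposition 4.**

*Statement 1.* The step removes the term $2^{b-1}$ from the value and adds $1+\dots+2^{b-2}$. A matching before-pattern determines the first equal adjacent pair and its sign. A matching after-pattern determines the length and sign of the first constant block.

*Statement 2.* Let $a=\sigma b$. The operations open $(-\sigma,x)$ for $x\le2b$ and close $(\sigma,x)$ for $x\le2b-1$. The gate $(\sigma,2b)$ is open and should remain so, since $z_{b+1}=-\sigma$. Gates with $x>2b$ depend only on unchanged letters. The result is the encoding of $z'$. Since $z_b=-\sigma$, both gates $(\pm,2b-1)$ change state.

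*Statement 3.* From a gate to its target, the increment is zero in the first $2n+1$ rows. In the later rows it is $2n+1+s(p,g)$, which is positive and nondecreasing in $r_i(p)$.

From a target to the next gate, the increments in the row of a side-$i$ post with label $\sigma b$ lie in $\{0,\sigma\}$. The set of positions with increment $\sigma$ grows with $b$. These increments are therefore nondecreasing in the label. In the row of $p_0$ they equal $1$ or $2$, and in all later rows they equal $2$. ∎

**Proof of Proposition 5.** N1 is immediate, as is N2 for the compact network. In the mesh, the path from post $r$ along row $r$ and then down column $q$ has length $L+e_i(r,q)$. To see that it is shortest, define

$$\pi(r',q')=\rho(r'-r)^++\rho(q'-1)+e_i(\bar r,q')-e_i(\bar r,1),\qquad \bar r=\min\{r,r'\}.$$

Across a vertical edge, $\pi$ changes by at most $\rho$, by the choice of $\rho$. Across a horizontal edge, it changes by the length of the corresponding edge in row $\bar r$. By Proposition 4.3, this is at most the length of the edge itself. Along the mesh part of the stated path, $\pi$ increases by exactly each edge length. This proves N2.

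Draw one mesh inside the ring, with the posts on its left and the sinks below it. Bridges join consecutive sinks, and the spine runs below the sinks. The spine then shares a face with both poles, and the root, link and tail fit in this face. Draw the other side outside the ring. The skeleton is thus planar, with maximum degree four, $O(n^2)$ vertices, and positive integer edge lengths of polynomial size.

We use the following theorem [12]: a planar graph with $\nu$ vertices and maximum degree four has a drawing in a lattice rectangle of area $O(\nu^2)$, with vertices at lattice points and edges represented by internally disjoint lattice paths.

Let $J$ bound the lengths of these paths, and let $w_{\max}$ be the largest edge length in the skeleton. Magnify the drawing by $\kappa=32Jw_{\max}$, and set $\lambda=\kappa J$. To reach $\lambda w(e)$ steps, the path representing $e$ needs an even number of extra steps, between $0$ and $\kappa^2/32$.

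Choose one magnified unit segment of that path. Its middle quarter has room for $\kappa/16$ rectangular detours of width two, spaced two apart. A detour of height $h\le\kappa/4$ adds $2h$ steps, so every required length can be attained. These detours stay at distance at least $\kappa/8$ from all other segments and their detours. The resulting lattice subgraph is therefore induced. ∎

**Proof of Proposition 6.** In $G-B_1-B_2$, the links and leaf edges are dead ends. A simple path from a post to a sink thus consists of ring arcs, bridges, and passages through a network.

By N1, each passage has length at least $2\Lambda$. Since $4\Lambda\ge L+\rho$, a path with two passages is longer than the direct passage. Distinct posts are at least $\rho$ apart on the ring, whereas entries of $e_i$ differ by at most $\rho/2$. An initial ring arc therefore does not help either.

A shortest path is consequently one direct passage, possibly followed by a bridge. Since $e_i(p,\hat g)\ge e_i(p,g)$, the direct passage is optimal for $g$. Its part up to $g'$ lies in the core, which gives $D(g')$. The direct passage to $\hat g$ also lies in the core. The alternative through $g$ has length $L+e_i(p,g)+2n+1$ and is available exactly when $g$ is open. The formulas follow. ∎

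**Proof of Proposition 7.**

*Statement 1.* Suppose $A=A_3(p)$ meets a base, and let $y$ be a base vertex nearest to $p$ within $A$. It is not a root, since the roots are generators. So $y$ is a spine node of some side $i$, reached from its gate $g$. By Proposition 6,

$$d_A(p,y)\ge L+e_i(p,g)+w(gy)>L-w(gy)=D(y).$$

This contradicts admissibility. With Proposition 1, the outcome is regular.

A closed gate has $D(g)=L$, so it can be annexed only if $e_i(p,g)<0$. Conversely, suppose this inequality holds and agent $i$ is unlocked. A vertex of the edge $g'g$ at distance $h$ from $g$ can be reached from $p$ in length $L+e_i(p,g)-h$. If agent $i$ owns it, its present distance is $L+h$. Adding this edge to $V_3$ is therefore admissible.

*Statement 2.* Suppose $A_i(o_i)$ meets the core. Its core vertex nearest to $o_i$ is $u_i$, a target $\hat g$, or a node $g'$. The respective distances from $o_i$ are $\theta$, $L+2n+1$, and $L+w(gg')$. But

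$$D(u_i)\le\theta,\qquad D(\hat g)=L+e_i(p,g)\le L+2n+1,\qquad D(g')<L.$$

None of these vertices can be annexed, so the outcome is regular.

An open gate can be annexed only if $L<D(g)=L+e_i(p,g)$. Conversely, suppose $e_i(p,g)>0$. A vertex of the leaf edge at distance $h$ from $g$ is at distance $L-h$ from $o_i$. If agent 3 owns it, its present distance is $D(g)+h$. Adding the leaf edge to $V_i$ is therefore admissible. ∎

**Proof of Proposition 8.** The region $V_3$ contains the ring and neither root. A path in $V_3$ that leaves the ring and returns at another vertex has length at least $2\Lambda$, by N1. Hence distances between ring vertices are measured along the ring, and every shortest path between the poles lies on the ring.

If $c_3$ is off the ring, the poles contribute at least $U(\Lambda+\eta)$. This is at least $H_0$, by the choice of $U$.

If $c_3$ is on the ring, the weights W4 contribute $U\Lambda$. The distances from $c_3$ to any two antipodal points sum to $\Lambda$. It follows that the three weights added for a post $p$ in W3 contribute

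$$\gamma_p\bigl(2\Lambda-2\eta[c_3=p]+2\eta[c_3\text{ is the antipode of }p]\bigr).$$

This proves statement 1.

No two posts are antipodal. Thus, when $c_3=p$, steps W3 and W4 together contribute $H_0-2\eta\gamma_p$. Step W2 contributes (1), and step W1 contributes some $\xi\le|Q|\ell<K$. Their sum is the stated expression. It is less than $H_0$, because $\operatorname{score}(p,z)+1\le2^{n+1}+n+1\le2^{n+3}$. ∎

**Proof of Proposition 9.** On the skeleton, regularity and the gate states specify a connected partition. We check that $D$ changes by at most the edge length across every edge. Since $D$ vanishes at the generators, this implies $D=D^*$. Only edges between different regions need checking.

For the links,

$$D(u_1)=\theta,\quad D(o_1)=1,\qquad D(u_2)=\Lambda-\theta,\quad D(o_2)=\Lambda.$$

Along its tree, generator $c_i$ is at distance $L+[i=1]$ from each gate of side $i$. Put $f=e_i(p_0,g)-[i=1]$. An open gate has $-(2n+2)\le f\le0$, and a closed gate has $0\le f\le2n+1$. Proposition 6 gives the following differences of $D$.

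- Across the leaf edge $gy$ of an open gate, it is $w(gy)+f\in[0,w(gy)]$.
- Across the network edge of a closed gate, it is $w(gg')-f\in[0,w(gg')]$.
- Across the bridge of a closed gate, it is $f\in[0,2n+1]$.

Finally, give each subdivision vertex to the owner of an endpoint through which it is nearest to a generator. The resulting partition of $G$ is regular and Voronoi. ∎

**Proof of Theorem 1.** Use the construction of Section V, and take $\tau$ as the unit of time.

*Agents 1 and 2.* Every distance within a connected region is at most $\ell$. By W4, agent 1 chooses the generator $o_1$ whenever it executes U2. Indeed, with $W$ the total weight before the last addition, this choice costs at most $W\ell$, while any other costs at least $2W\ell$. Once $c_1=o_1$, the same argument applies to agent 2. Thus $c_1=o_1$ and $c_2=o_2$ from time 2 onward.

At time 1, agent 1 closes its exceptional gate, by Proposition 7.2. Both sides then store the all-plus word, whose value is $2^n-1$.

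*Agent 3.* Suppose $V$ is regular and both sides store words. By Proposition 7.1, a candidate at a working post gives a regular partition. It leaves the gates of the opposite side unchanged, since its row on that side is nonnegative. By Proposition 8, agent 3 therefore selects the working post of least score, whenever that post is unique. Two cases arise, in which $v=\operatorname{val}(z)>0$.

- Both sides store $z$. The side-2 post with the label of the step $z\to z'$ has score $2v$. Every other working post has score at least $2v+1$.
- Side 2 stores $z'$ and side 1 stores $z$. The side-1 post with that same label has score $2v-1$. Every other working post has score at least $2v$.

Both claims follow from Proposition 4.1.

*Timers.* Suppose that at time $12k+1$, agent 1 takes vertices from agent 3 in a free exchange. Suppose also that the partition is then regular, and both sides store a word $z$ of positive value. This holds for $k=0$.

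The table follows from U1–U3, using $\overline\Delta=5$ and $0<\beta_j+\Delta_H<1$. Times are relative to $12k$, and $t^{+}$ denotes some time strictly between $t$ and $t+1$. Recall that agents 1 and 2 can annex nothing while agent 3 is locked.

| Time | Agent | Outcome | Timers set |
|---|---|---|---|
| 1 | 1 | closes gates; both sides store $z$ | 3 until $5$; 1 until $5^{+}$ |
| 2 | 2 | annexes nothing | 2 until $2^{+}$ |
| 3 | 3 | moves to side 2 and opens gates there | 2 until $7$; 3 until $7^{+}$ |
| 4 | 1 | skipped | none |
| 5 | 2 | drops its lost vertices | 2 until $5^{+}$ |
| 6 | 3 | skipped | none |
| 7 | 1 | annexes nothing | 1 until $7^{+}$ |
| 8 | 2 | closes gates; side 2 stores $z'$ | 3 until $11$; 2 until $11^{+}$ |
| 9 | 3 | moves to side 1 and opens gates there | 1 until $12$; 3 until $12^{+}$ |
| 10 | 1 | drops its lost vertices | 1 until $10^{+}$ |
| 11 | 2 | skipped | none |
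| 12 | 3 | skipped | none |
| 13 | 1 | free exchange; closes gates; both sides store $z'$ | as at time 1, shifted by 12 |

The exchanges at times 3, 5, 9 and 10 are not skipped, because the communicating agent has lost vertices and so has $P_i\ne V_i$. At time 3, agent 2 is unlocked and agent 1 is locked. At time 9 the reverse holds. The moves of agent 3 are the two cases above.

Propositions 4.2 and 7 give the stated gate operations and show that each transfers at least one vertex. The annexations at times 8 and 13 are accepted because all weights are positive. Regularity is preserved throughout.

The counter is thus decremented once every twelve exchanges, until time $12(2^n-1)+1$. Each decrement involves four changes. This proves statement 1.

*Cost.* Throughout this period, agent 3 owns both poles, and their distance within $V_3$ is $\Lambda$. Hence

$$\mathcal H(c,P)\ge U\Lambda=4R\theta U.$$

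On the other hand, whenever $c_1=o_1$ and $c_2=o_2$, each pole is within $\theta$ of a generator. The weights W1–W3 contribute at most $U$ to $\mathcal H^*$. Therefore

$$\mathcal H^*(c)\le(2\theta+1)U<4\theta U.\tag{2}$$

There are finitely many changes. By Proposition 3, each agent has a free exchange after the last one, so every $\Gamma_i$ is zero in the limit. Proposition 2 gives $\mathcal H_\infty=\mathcal H^*(c)$ for the limiting generators. These satisfy (2), which proves statement 2. ∎

**Proof of Theorem 2.** We first describe what happens between consecutive free exchanges. If a free exchange transfers nothing, the next exchange is free.

Suppose instead that $i$ takes vertices from $j$. Then $i$ is locked until $t^*=\omega_j+\overline\Delta+\beta_j+\Delta_H$. The next exchange of $j$ occurs by $\omega_j+\overline\Delta$ and sets its timer to $\beta_j+\Delta_H$, which expires by $t^*$. Any later reset before $t^*$ has length $\Delta_H<\underline\Delta$. So the first exchange at or after $t^*$ is free. In between, $V$ and $c_i$ are fixed, and $c_j$ changes at most once, to a best generator of $V_j$.

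Number the free exchanges. Let $h_r$ and $c^r$ be the cost and the generators just after the $r$th. A *block* is a maximal sequence of consecutive free exchanges by the same agent. We count each intervening change with the free exchange before it.

Within a block, every transfer enlarges that agent's region. After a free exchange with no transfer, the rest of the block changes nothing. A block therefore accounts for at most $2|Q|$ changes. If it accounts for any, then its first exchange is a change.

Suppose free exchange $r$ belongs to $i$, and free exchange $r+1$ belongs to $j\ne i$. Just after exchange $r$, we have $\Gamma_i=0$. This is clear if no candidate was improving. Otherwise, by Proposition 1, any further admissible enlargement would already have been admissible during that exchange.

Proposition 2 now gives $\Gamma_j\ge h_r-\mathcal H^*(c^r)$. At exchange $r+1$, the old generator $c^r_j$ is still available to $j$. Hence

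$$h_{r+1}\le\mathcal H^*(c^r)\le h_r.$$

If exchange $r+1$ is a change, the interval $[h_{r+1},h_r]$ has positive length. Such intervals have disjoint interiors, so each value of $\mathcal H^*$ lies in at most two of them. Pairs of distinct generators give at most $\binom{|Q|}{2}$ values. Thus at most $1+|Q|(|Q|-1)\le|Q|^2$ blocks account for changes, and there are at most $2|Q|^3$ changes. ∎

**Proof of Theorem 3.** The proofs of Propositions 1–3 apply to the modified scheme. For fixed $V$, the cost is a sum over regions, and the candidate $(k,A_i(k))$ costs no more than $(k,V_i)$. Together with Proposition 2, this shows that the designated update lowers the cost by at least

$$\frac1m\Bigl(\mathcal H(c,V)-\min\bigl\{\mathcal H^*(c),\ \min_{\bar c}\mathcal H(\bar c,V)\bigr\}\Bigr).$$

By Proposition 3, the designated agent eventually has a free exchange. The scheme can therefore stop only at a Pareto optimal configuration.

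At a configuration that is not $(1+\varepsilon)$-Pareto optimal, the next change multiplies the cost by at most $1-\varepsilon/(2m)$. Positive costs lie in $[\delta,2^M\delta]$, so this happens $O(mM/\varepsilon)$ times.

For the total, let $y$ be the largest value of $\mathcal H^*$ that does not exceed the current cost. The current and all later generators satisfy $\mathcal H^*(c)\le y$. While the cost exceeds $y$, each change multiplies the excess by at most $1-1/m$. The excess is a multiple of $\delta$. After $O(mM)$ changes, the scheme has therefore stopped or the cost is below $y$. There are at most $|Q|^m$ possible values of $y$. ∎
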